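# How Hard Is Inverse Reinforcement Learning? Minimax Rates for Recovering the Reward Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Wang and Bai (2024) formulated inverse reinforcement learning (IRL) as the recovery of a *reward mapping*, which generates the rewards that make an expert optimal. They showed that $\widetilde O(H^4S^2C^\star/\epsilon^2)$ offline episodes suffice and that $\Omega(H^2S\min\{S,A\}C^\star/\epsilon^2)$ are necessary, where $C^\star$ is an averaged concentrability coefficient.

We determine the minimax rates up to logarithmic factors. All feasible rewards in $[-1,1]$ can be recovered simultaneously at the rate $H^2SC_\infty/\epsilon^2$, where $C_\infty$ is the usual single-policy concentrability coefficient. This is optimal, and it improves the earlier rate by a factor of at least $H$ and by as much as $H^2S$. If the estimate must also lie pointwise below the truth, the optimal rate is $H^3S^2C^\star/\epsilon^2$. Without a bound on the rewards, we prove the matching lower bound $\Omega(H^4S^2C^\star/\epsilon^2)$ using two actions, which answers a question of Zhao, Wang and Bai. We also determine the leading term of the online sample complexity.

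## 1 Introduction

Many rewards explain the same expert behavior (Ng and Russell, 2000), so the statistical theory of IRL aims to learn all of them at once. Zhao, Wang and Bai (2024), henceforth ZWB, parametrize the feasible rewards by value and advantage functions. They estimate the resulting reward mapping uniformly over a parameter set $\Theta$.

Their main theorem concerns offline data. With $L$ the log-covering number of $\Theta$ and $\eta$ the inverse of the expert's smallest positive action probability, it states that
$$
\widetilde O\Big(\frac{H^4SC^\star L}{\epsilon^2}+\frac{H^2SC^\star\eta}{\epsilon}\Big)\tag{1}
$$
episodes give an estimate that is $\epsilon$-accurate and *monotone*, meaning pointwise below the truth. For the full parameter set, $L$ is of order $S$ up to logarithms.

Their lower bound is smaller than (1) by a factor $H^2S/\min\{S,A\}$. The bound (1) also pays for rewards of magnitude $H$, although the rewards of interest lie in $[-1,1]$, and it does not separate the cost of accuracy from the cost of monotonicity. We therefore ask:

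**What is the optimal sample complexity of recovering the reward mapping?**

We answer this for rewards bounded by any $B\in[1,4H]$. The case $B=4H$ imposes no restriction.

- **Monotone recovery.** Both conclusions of ZWB hold with $\widetilde O(BH^3SC^\star L/\epsilon^2+BHSC^\star\eta/\epsilon)$ episodes, for every evaluation policy (Theorem 1). For $B=1$ this saves a factor $H$ in both terms of (1).
- **A faster rate.** An unpenalized estimator is accurate for all $B$-bounded rewards at the rate $B^2H^2SC_\infty/\epsilon^2$ (Theorem 2). The covering number disappears, and for $B=1$ so does a second factor $H$. For deterministic experts, the planning guarantee that motivated monotonicity holds with the same leading term (Corollary 3).
- **Matching lower bounds.** Both terms of Theorem 1 and the rate of Theorem 2 are optimal up to logarithmic factors (Theorem 4).
- **Online IRL.** The optimal leading term is $BH^3SAL/\epsilon^2$, up to logarithmic factors (Theorems 5 and 6).

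The table lists the offline minimax rates for a deterministic evaluation policy and small $\epsilon$, omitting $\epsilon^{-2}$ and logarithms. In every cell, (1) gives $H^4S^2C$.

| Rewards | $C_\infty\le C$, accurate | $C_\infty\le C$, accurate and monotone | $C^\star\le C$, with or without monotonicity |
|---|---|---|---|
| in $[-1,1]$ | $H^2SC$ | $H^3S^2C$ | $H^3S^2C$ |
| unrestricted | $H^4SC$ | $H^4S^2C$ | $H^4S^2C$ |

Standard offline RL has rate $H^3SC_\infty/\epsilon^2$ when $C_\infty\ge2$ (Xie et al., 2021; Li, Shi et al., 2024). For rewards in $[-1,1]$, IRL is thus easier than RL by a factor $H$, while monotone IRL is harder by a factor $S$.

### 1.1 Related work

**Theory of IRL.** The closest work is ZWB, whose setting, metric and pessimistic estimator we adopt. Besides (1), they obtain the leading term $H^3SC^\star L/\epsilon^2$ in a special case: the evaluation policy is the expert and all rewards lie in $[-1,1]$. That result needs no lower bound on the expert's action probabilities. Theorem 2 improves its leading term by a factor of up to $HS$, and Theorem 4 shows that no monotone estimator can do so.

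Metelli et al. (2021, 2023), Lindner et al. (2022) and Lazzati et al. (2024a) study feasible reward sets in Hausdorff-type distances. Lazzati et al. (2024b, 2025) estimate the suboptimality of the expert under each reward. Their rates are $H^3S^2A/\epsilon^2$ online and $H^4S/(d_{\min}\epsilon^2)$ offline, where $d_{\min}$ is a minimum visitation probability. Schlaginhaufen and Kamgarpour (2026) treat entropy-regularized IRL. These works have different targets, and we know of no earlier improvement of ZWB's bounds for the reward mapping.

**Relationship with standard RL theory.** Evaluating one policy under one reward has horizon dependence $H^2$ (Yin and Wang, 2020). Total variance arguments are standard (Azar et al., 2017). Li, Yan et al. (2024) apply them to optimal values along arbitrary policies, and Chen et al. (2021) apply them to differences of value functions. Zhang et al. (2024) exploit the regularity of value functions in time. Our new step is to combine a variance bound and a covering bound that balance at every scale of a chaining argument.

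Our exploration rule is a variant of RF-Express (Ménard et al., 2021). See Ridel and Cohen (2026) for recent bounds on reward-free exploration. Our hard instances use perturbed uniform transitions (Jin et al., 2020; Metelli et al., 2023; ZWB), small exit probabilities (Xie et al., 2021), and trees with waiting (Domingues et al., 2021).

## 2 Preliminaries

**MDPs without reward.** There are $S$ states, $A$ actions, a horizon $H$, transition kernels $P_h(\cdot\mid s,a)$ and a fixed initial state $s_1$. Each episode ends in a dummy state $s_{H+1}$. Policies are Markov.

**Values and visitation distributions.** The probability that $\pi$ visits $(s,a)$ at step $h$ is $d_h^\pi(s,a)$. Its value under a reward $r$ is $V_h^\pi(s;r)$. We write $P_hf(s,a)$ and $\mathbb V_hf(s,a)$ for the mean and variance of $f$ under $P_h(\cdot\mid s,a)$. Hats denote empirical versions.

**Notation.** With $K$ episodes and failure probability $\delta\in(0,1)$, set $\iota=\log(20HSAK/\delta)$. The symbol $\lesssim$ hides absolute constants. The symbol $\widetilde O$ also hides polylogarithms of $H,S,A,K,1/\epsilon,1/\delta$.

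### 2.1 Inverse reinforcement learning

Let $\pi^{\mathsf E}$ be the expert policy and let $E_h(s)$ be the support of $\pi^{\mathsf E}_h(\cdot\mid s)$. A reward is *feasible* if $\pi^{\mathsf E}$ is optimal for it from every step and state. Let $\overline\Theta$ be the set of pairs $\theta=(V,\mathsf A)$ with
$$
\|V_h\|_\infty\le H-h+1,\qquad V_{H+1}=0,\qquad 0\le\mathsf A_h(s,a)\le2(H-h+1).
$$

**Definition (Reward mapping).** The mapping $\mathscr R^\star$ sends $\theta\in\overline\Theta$ to
$$
r_h^\theta(s,a)=-\mathsf A_h(s,a)\mathbf 1\{a\notin E_h(s)\}+V_h(s)-P_hV_{h+1}(s,a).\tag{2}
$$

The reward $r^\theta$ is feasible, has optimal value function $V$, and satisfies $\|r^\theta\|_\infty\le4H$. Conversely, every feasible reward in $[-1,1]$ has this form: take its optimal values and its action gaps. We allow twice ZWB's range for $\mathsf A$ so that all such gaps are included. Our lower bounds use only their range.

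For $\Theta\subseteq\overline\Theta$ and $B\in[1,4H]$, define
$$
\Theta_B=\{\theta\in\Theta:\|r^\theta\|_\infty\le B\}.
$$
Thus $\Theta_{4H}=\Theta$, and $\overline\Theta_1$ generates exactly the feasible rewards in $[-1,1]$. The learner need not know which parameters belong to $\Theta_B$.

Let $\mathcal N(\Theta;\alpha)$ be the maximum over $h$ of the sup-norm $\alpha$-covering number of $\{V_h:(V,\mathsf A)\in\Theta\}$. Throughout,
$$
\alpha=\frac{\epsilon}{16H},\qquad L=1+\log\mathcal N(\Theta;\alpha)=\widetilde O(S).
$$

## 3 Performance metrics for IRL

We use the metrics of ZWB:
$$
\rho^\pi(r,r')=\max_h\mathbb E_\pi\big|V_h^\pi(s_h;r)-V_h^\pi(s_h;r')\big|,
$$
$$
D_\Theta^\pi(\mathscr R,\mathscr R')=\sup_{\theta\in\Theta}\rho^\pi\big(\mathscr R(\theta),\mathscr R'(\theta)\big),\qquad D_\Theta^{\mathsf{all}}=\sup_\pi D_\Theta^\pi.
$$

An estimate $\widehat{\mathscr R}$ is *monotone on* $\Theta$ if $\widehat{\mathscr R}(\theta)\le r^\theta$ entrywise for every $\theta\in\Theta$. If $\hat r\le r$, the maximum over $h$ is attained at $h=1$, so
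$$
\rho^\pi(r,\hat r)=\sum_{h,s,a}d_h^\pi(s,a)\,(r-\hat r)_h(s,a).\tag{3}
$$

## 4 IRL in the offline setting

### 4.1 Setting

The learner receives $K$ independent episodes of a behavior policy $\pi^{\mathsf b}$. Each step comes with expert feedback of one of two kinds.

- **Option 1.** The feedback is an independent draw from $\pi_h^{\mathsf E}(\cdot\mid s_h)$. Here we assume that all positive expert probabilities are at least a known $\Delta$, and we set $\eta=1/\Delta$.
- **Option 2.** The feedback is $\mathbf 1\{a_h\in E_h(s_h)\}$, and we set $\eta=0$. This includes plain expert trajectories, where the feedback is always $1$.

Accuracy is measured under an evaluation policy $\pi^{\mathsf{eval}}$. Let $\chi_h(s,a)=d_h^{\pi^{\mathsf{eval}}}(s,a)/d_h^{\pi^{\mathsf b}}(s,a)$, with $0/0=0$. ZWB's coefficient and the usual one are
$$
C^\star=\frac1{HS}\sum_{h,s,a}\chi_h(s,a),\qquad C_\infty=\max_{h,s,a}\chi_h(s,a).
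$$
For a deterministic evaluation policy, $C^\star\le C_\infty$.

We also use a refinement of $C_\infty$. Split $[H]$ into consecutive blocks of length $\lceil H/B\rceil$, the last possibly shorter. Let $C_I$ be the maximum of $\chi$ over block $I$, and let $C_B$ be the average of $C_I$ over the blocks. Each block satisfies $B|I|\le5H$, and the number of blocks lies between $B/5$ and $2B$. Hence
$$
1\le C_B\le\min\{C_\infty,\ 5HSC^\star/B\}.\tag{4}
$$

### 4.2 Algorithm

Let $N_h(s,a)$ be the visit count. Let $\widehat E_h(s)\subseteq E_h(s)$ be the set of actions that the feedback has shown to be expert actions. Call $(h,s,a)$ *resolved* if $N_h(s,a)>\eta\iota$.

**Algorithm 1.** Set $\beta=\iota+\log\mathcal N(\Theta;\alpha)$. Given $\theta=(V,\mathsf A)$, compute on each resolved triple
$$
\bar r_h^\theta(s,a)=-\mathsf A_h(s,a)\mathbf 1\{a\notin\widehat E_h(s)\}+V_h(s)-\widehat P_hV_{h+1}(s,a),
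$$
$$
b_h^\theta(s,a)=2\sqrt{\frac{\beta\,\widehat{\mathbb V}_hV_{h+1}(s,a)}{N_h(s,a)}}+\frac{10H\beta}{N_h(s,a)}+3\alpha.
$$
There are two outputs.

- The *pessimistic* estimate $\widehat{\mathscr R}^{\mathsf{pess}}(\theta)$ equals $\max\{-B,\bar r^\theta-b^\theta\}$ on resolved triples and $-B$ elsewhere.
- The *plug-in* estimate $\widehat{\mathscr R}^{\mathsf{plug}}(\theta)$ equals $\bar r^\theta$ on resolved triples and $0$ elsewhere.

The first is ZWB's estimator with a truncation and a count threshold. The second uses neither $B$ nor $\Theta$. Neither uses $\pi^{\mathsf b}$ or $\pi^{\mathsf{eval}}$, and each can be evaluated at a given $\theta$ in time $O(HS^2A)$.

### 4.3 Theoretical guarantee

**Theorem 1 (Monotone recovery).** Let $\Theta\subseteq\overline\Theta$, $B\in[1,4H]$ and $0<\epsilon\le BH$. With probability at least $1-\delta$, the estimate $\widehat{\mathscr R}^{\mathsf{pess}}$ is monotone on $\Theta_B$ and $D_{\Theta_B}^{\pi^{\mathsf{eval}}}(\mathscr R^\star,\widehat{\mathscr R}^{\mathsf{pess}})\le\epsilon$, provided that
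$$
K\ge\widetilde O\Big(\frac{BH^3SC^\star L}{\epsilon^2}+\frac{BHSC^\star\eta}{\epsilon}\Big).
$$

Taking $B=4H$ recovers (1). The next theorem is our main upper bound.

**Theorem 2 (Recovery without a covering number).** Let $B\in[1,4H]$ and $0<\epsilon\le BH$. With probability at least $1-\delta$, we have $D_{\overline\Theta_B}^{\pi^{\mathsf{eval}}}(\mathscr R^\star,\widehat{\mathscr R}^{\mathsf{plug}})\le\epsilon$, provided that
$$
K\ge\widetilde O\Big(\frac{B^2H^2SC_B}{\epsilon^2}+\frac{BHSC^\star(1+\eta)}{\epsilon}\Big).
$$

By (4), the leading term is never of larger order than that of Theorem 1 for $\Theta=\overline\Theta$. For unrestricted rewards, the leading terms of (1) and Theorem 2 are respectively
$$
\frac{H^3S}{\epsilon^2}\sum_h\sum_{s,a}\chi_h(s,a)\qquad\text{and}\qquad\frac{H^3S}{\epsilon^2}\sum_h\max_{s,a}\chi_h(s,a).
$$

The gain has two sources. Without a penalty, errors at different state-action pairs cancel, which saves the factor $S$. The horizon saving comes from two facts about optimal value functions, stated here for $B=1$.

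1. At sup-norm scale $\gamma$, their metric entropy is $\widetilde O(HS/\gamma)$.
2. Two of them at distance $\gamma$ have a difference whose total variance is $O(\gamma H)$ along any policy.

The product is $\widetilde O(H^2S)$ at every scale. A union bound at a single fine scale would give $H^3S$.

**IRL from full expert trajectories.** Suppose $\pi^{\mathsf b}=\pi^{\mathsf{eval}}=\pi^{\mathsf E}$ is deterministic. Then $\widetilde O(H^2S/\epsilon^2)$ episodes recover all feasible rewards in $[-1,1]$. ZWB's bound for this case is $\widetilde O(H^3S^2/\epsilon^2)$.

**Planning with the estimated reward.** ZWB use monotonicity to show that planning with an estimated reward is safe. For a deterministic expert, it is enough to penalize the actions not known to be the expert's.

**Corollary 3.** Let $\pi^{\mathsf{eval}}=\pi^{\mathsf E}$ be deterministic, so that $\Delta=1$, and let $0<\epsilon\le BH$. Set $\tilde r^\theta=\bar r^\theta$ on resolved triples with $a\in\widehat E_h(s)$, and $\tilde r^\theta=-8H^2$ elsewhere. Then subtract $\epsilon$ at step $1$. Suppose that
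$$
K\ge\widetilde O\big(B^2H^2SC_\infty/\epsilon^2+H^3SC_\infty/\epsilon\big).
$$
With probability at least $1-\delta$, the following hold for all $\theta\in\overline\Theta_B$:

1. $\rho^{\pi^{\mathsf E}}(r^\theta,\tilde r^\theta)\le2\epsilon$.
2. $V_1^\pi(s_1;\tilde r^\theta)\le V_1^\pi(s_1;r^\theta)$ for every policy $\pi$.
3. Every $\epsilon'$-optimal policy for $\tilde r^\theta$ is $(2\epsilon+\epsilon')$-optimal for $r^\theta$.

The proofs are in Appendix B.

### 4.4 Lower bound

Call an algorithm *accurate* on a family of problems if, on each member, $D_\Theta^{\pi^{\mathsf{eval}}}(\mathscr R^\star,\widehat{\mathscr R})\le\epsilon$ with probability at least $2/3$. Call it *accurate and monotone* if both properties hold together with that probability.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $H\ge16$, $S\ge8$, $A\ge2$, $C\ge1$ and $B\in[1,4H]$, and let $d\in[1,S/4]$ be an integer. For each row below, there are a set $\Theta$ and a family of problems such that every algorithm meeting the requirement obeys the stated bound. The set $\Theta$ has log-covering number at most $d$ at every scale, and $\Theta_B=\Theta$ on every member of the family.

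| | Requirement | Family satisfies | Range | Lower bound on $K$ |
|---|---|---|---|---|
| (a) | accurate and monotone | $C^\star\le C_\infty\le C$ | $\epsilon\le cBH$ | $cBH^3SCd/\epsilon^2$ |
| (b) | accurate | $C^\star\le C$ | $\epsilon\le cB$ | $cBH^3SCd/\epsilon^2$ |
| (c) | accurate | $C^\star\le C_\infty\le C$ | $\epsilon\le cB$ | $cB^2H^2Cd/\epsilon^2$ |
| (d) | accurate, in option 1 with any given $\Delta\le\frac12$ | $C^\star\le C_\infty\le C$ | $\epsilon\le cBH$ | $cBHSC/(\Delta\epsilon)$ |

The policies $\pi^{\mathsf b}$ and $\pi^{\mathsf{eval}}$ are known, and $\pi^{\mathsf{eval}}$ is deterministic. In (a)–(c), $\pi^{\mathsf{eval}}=\pi^{\mathsf E}$.

Parts (a) and (d) match both terms of Theorem 1. Since $\Theta\subseteq\overline\Theta_B$, taking $d=\lfloor S/4\rfloor$ gives lower bounds for $\overline\Theta_B$, and (c) then matches Theorem 2.

Part (b) with $B=4H$ gives $\Omega(H^4S^2C^\star/\epsilon^2)$. This improves ZWB's lower bound by $H^2$. It also replaces their factor $\min\{S,A\}$ by $S$, which they left open. The proof is in Appendix D.

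## 5 IRL in the online setting

### 5.1 Setting

The learner now chooses its own actions for $K$ episodes. After each action it receives feedback as in Section 4.1. Accuracy is measured by $D^{\mathsf{all}}$.

### 5.2 Algorithm and guarantee

**Algorithm 2.** Before episode $k$, use the counts $N^k$ and the empirical kernel $\widehat P^k$ of the earlier episodes to compute
$$
\zeta_h^k(s,a)=\min\Big\{1,\frac{4HS\iota}{N_h^k(s,a)\vee1}\Big\},\qquad
U_h^k(s)=\max_a\min\big\{1,\ \zeta_h^k(s,a)+\widehat P_h^kU_{h+1}^k(s,a)\big\}.
$$
Here $U_{H+1}^k=0$, and $\widehat P^k$ is an arbitrary distribution on unvisited triples. Play a policy $\pi^k$ that attains the maxima. After $K$ episodes, return $\widehat{\mathscr R}^{\mathsf{pess}}$.

**Theorem 5.** Let $\Theta\subseteq\overline\Theta$, $B\in[1,4H]$ and $0<\epsilon\le BH$. With probability at least $1-\delta$, the output of Algorithm 2 is monotone on $\Theta_B$ and has $D_{\Theta_B}^{\mathsf{all}}$-error at most $\epsilon$, provided that
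$$
K\ge\widetilde O\Big(\frac{BH^3SAL}{\epsilon^2}+\frac{BHSA(\eta+H^2S)}{\epsilon}\Big).
$$

ZWB obtain $\widetilde O(H^4SAL/\epsilon^2+H^2SA\eta/\epsilon)$ under the restriction $\epsilon\le H^{-9}(SA)^{-6}$. Our additional term $BH^3S^2A/\epsilon$ is dominated as soon as $\epsilon\le L/S$. The proof is in Appendix C.

### 5.3 Lower bound

**Theorem 6.** Take $H,S,A,B,d$ as in Theorem 4, and define accuracy through $D_\Theta^{\mathsf{all}}$. For each statement below there are a family of online problems and a set $\Theta$ with the properties stated in Theorem 4.

(a) If $\epsilon\le cBH$, every accurate and monotone algorithm needs $K\ge cBH^3SAd/\epsilon^2$.

(b) If $\epsilon\le cB$ and $H\ge16\log_2S$, every accurate algorithm needs $K\ge c\min\{B,H/\log S\}\,H^3SAd/\epsilon^2$.

For unrestricted rewards, (b) gives $\Omega\big(H^4S^2A/(\epsilon^2\log S)\big)$. ZWB's lower bound is $\Omega(H^3SA\min\{S,A\}/\epsilon^2)$. The proof is in Appendix E.

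## 6 Conclusion

Whether offline IRL is harder than standard RL depends on whether the estimate must be monotone. For rewards in $[-1,1]$ under the usual concentrability condition, that requirement costs a factor $HS$. The exact logarithmic factors and the lower-order online terms remain open.

## Appendix A. Technical tools

**Lemma A.1 (Freedman, 1975).** Let $X_t$ be martingale differences with $|X_t|\le a$ and $\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le v$ almost surely. Then, with probability at least $1-e^{-x}$,
$$
\sum_tX_t\le\sqrt{2vx}+\tfrac23ax.
$$

**Lemma A.2.** Take $n$ i.i.d. samples in $[-H,H]$, with mean $\mu$ and standard deviation $\mathrm{sd}$. For $x\ge1$, with probability at least $1-4e^{-x}$,
$$
|\hat\mu-\mu|\le\mathrm{sd}\sqrt{2x/n}+2Hx/n,\qquad|\widehat{\mathrm{sd}}-\mathrm{sd}|\le5H\sqrt{x/n}.
$$

*Proof.* The first bound follows from Lemma A.1. The second is trivial for $n=1$. For $n\ge2$, Theorem 10 of Maurer and Pontil (2009) states that the square root of the unbiased sample variance is within $2H\sqrt{2x/(n-1)}$ of $\mathrm{sd}$, with probability at least $1-2e^{-x}$. That square root differs from $\widehat{\mathrm{sd}}$ by at most $H/n$. ∎

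**Lemma A.3 (Xie et al., 2021).** If $N\sim\mathrm{Bin}(K,p)$ and $x\ge1$, then $p/(N\vee1)\le8x/K$ with probability at least $1-e^{-x}$.

Call $\mathcal T\subseteq\{\pm1\}^m$ *small* if $2^{-m}|\mathcal T|\le\min\{1/2,e^{-m/8}\}$. A set of Hamming diameter at most $m/4$ lies in a ball of radius $m/4$. It is therefore small, by symmetry and Hoeffding's inequality.

The next lemma is a list form of Fano's inequality; compare Duchi and Wainwright (2013).

**Lemma A.4.** Let $(\mathbb P_\sigma)_{\sigma\in\{\pm1\}^m}$ and $\mathbb Q$ be laws of an observation. Let $\mathcal T$ be a small set computed from the observation. If $\mathbb P_\sigma(\sigma\in\mathcal T)\ge2/3$ for all $\sigma$, then
$$
2^{-m}\sum_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\ge m/200.
$$

*Proof.* Draw $\sigma$ uniformly, and then draw the observation from either $\mathbb P_\sigma$ or $\mathbb Q$. The event $\{\sigma\in\mathcal T\}$ has probability at least $2/3$ in the first case and at most $\min\{1/2,e^{-m/8}\}$ in the second. By data processing, the average divergence is at least
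$$
\max\{\mathrm{kl}(2/3,1/2),\ m/12-\log2\}.
$$
The first entry exceeds $0.056$, which suffices for $m\le11$. The second suffices for $m\ge12$. ∎

**Lemma A.5.** Let $u:\{\pm1\}^d\to\mathbb R$ have average $\bar u$, and let $\mathcal T=\{\sigma\in\{\pm1\}^d:\langle\sigma,v\rangle\le d\,u(v)\text{ for all }v\}$. Then
$$
2^{-d}|\mathcal T|\le\exp\big(-d(1-\bar u)_+^2/2\big).
$$

*Proof.* Assume $\mathcal T$ is nonempty, and let $f(v)$ be the Hamming distance from $v$ to $\mathcal T$. Then $f(v)\ge d(1-u(v))/2$. For uniform $v$ this gives $\mathbb Ef\ge d(1-\bar u)_+/2$. Since $f$ is $1$-Lipschitz, the bounded differences inequality gives $\mathbb P(f=0)\le\exp(-2(\mathbb Ef)^2/d)$. ∎

## Appendix B. Proofs for Section 4

### B.1 Some lemmas

Let $\mathcal V_B$ be the set of value components of parameters in $\overline\Theta_B$. It contains $0$. For $V\in\mathcal V_B$, put $g_h^V(s,a)=V_h(s)-P_hV_{h+1}(s,a)$. By (2),
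$$
g_h^V(s,a)\ge-B\ \text{ for all }a,\qquad|g_h^V(s,a)|\le B\ \text{ for }a\in E_h(s).\tag{5}
$$
For an interval $I=\{h_0,\dots,h_1\}$, write $\|V\|_I=\max_{h_0\le h\le h_1+1}\|V_h\|_\infty$.

**Lemma B.1 (Variance of differences).** Let $V,V'\in\mathcal V_B$ and $W=V-V'$, with $\|W\|_I\le\gamma\le2H$. For every policy $\pi$,
$$
\sum_{h\in I}\mathbb E_\pi\big[\mathbb V_hW_{h+1}(s_h,a_h)\big]\le10\gamma(H+B|I|).
$$
In particular, $\sum_{h=1}^H\mathbb E_\pi[\mathbb V_hV_{h+1}]\le20BH^2$.

*Proof.* Telescoping gives $\sum_{h\in I}\mathbb E_\pi g_h^V\le2H$. By (5), $|g^V|\le g^V+2B$. Hence $\sum_{h\in I}\mathbb E_\pi|g_h^V|\le2(H+B|I|)$, and likewise for $V'$. Therefore
$$
\begin{aligned}
\sum_{h\in I}\mathbb E_\pi[\mathbb V_hW_{h+1}]
&=\sum_{h\in I}\mathbb E_\pi\big[W_{h+1}(s_{h+1})^2-(P_hW_{h+1})^2\big]\\
&\le\gamma^2+\sum_{h\in I}\mathbb E_\pi\big[W_h(s_h)^2-(P_hW_{h+1})^2\big]\\
&\le\gamma^2+2\gamma\sum_{h\in I}\mathbb E_\pi\big|g_h^V-g_h^{V'}\big|\\
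&\le\gamma^2+8\gamma(H+B|I|).
\end{aligned}
$$
Now use $\gamma\le2H$. For the last claim, take $V'=0$, $\gamma=H$ and $I=[H]$. ∎

**Lemma B.2 (Covering).** Suppose $B|I|\le5H$ and $0<\gamma\le H$. Then $\mathcal V_B$ contains a $\gamma$-net of itself in $\|\cdot\|_I$ whose log-cardinality is at most $(21HS/\gamma)\log\lceil4H/\gamma\rceil$.

*Proof.* Let $W=V-V'$ with $V,V'\in\mathcal V_B$. Applying (5) to an expert action at each state gives
$$
\|W_h\|_\infty\le\|W_{h+1}\|_\infty+2B.
$$
Put $k=\lfloor\gamma/(4B)\rfloor+1$. Mark the steps $h_1+1,\ h_1+1-k,\ \dots$ that are at least $h_0$. There are at most $1+4B|I|/\gamma\le21H/\gamma$ marked steps.

Partition $[-H,H]$ into $\lceil4H/\gamma\rceil$ intervals of length at most $\gamma/2$. Group the elements of $\mathcal V_B$ according to which interval contains $V_h(s)$, for every marked $h$ and every $s$. Two members of one group are within $\gamma/2+2B(k-1)\le\gamma$ in $\|\cdot\|_I$. Choose one member from each nonempty group. ∎

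**Lemma B.3 (Concentration event).** In either setting, with probability at least $1-\delta/3$, the following hold.

(i) For every $\theta\in\Theta$ and every triple with $N=N_h(s,a)\ge1$,
$$
|(\widehat P_h-P_h)V_{h+1}|\le b_h^\theta\le2\sqrt{\beta\,\mathbb V_hV_{h+1}/N}+24H\beta/N+4\alpha.
$$

(ii) On every resolved triple, $a\in\widehat E_h(s)$ if and only if $a\in E_h(s)$.

(iii) In the offline setting, $d_h^{\pi^{\mathsf{eval}}}(s,a)/(N_h(s,a)\vee1)\le8\iota\chi_h(s,a)/K$ for every triple.

*Proof.* For each triple, draw in advance an i.i.d. sequence of next states and feedback values, and use its $n$th entry at the $n$th visit. This generates the correct law, also under adaptive sampling.

For (i), apply Lemma A.2 with $x=\beta$ to every triple, every $n\le K$, and every element of an $\alpha$-net of the functions $V_{h+1}$, clipped to $[-H,H]$. The total failure probability is at most $\delta/5$. Means and standard deviations are $1$-Lipschitz in the sup norm. Writing $u=\sqrt{\beta/N}$ and using $\alpha\le H$, we get
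$$
|(\widehat P_h-P_h)V_{h+1}|\le2\alpha+\sqrt2\,u\big(\widehat{\mathrm{sd}}(V_{h+1})+\alpha+5Hu\big)+2Hu^2\le b_h^\theta.
$$
The upper bound on $b_h^\theta$ follows from $\widehat{\mathrm{sd}}(V_{h+1})\le\mathrm{sd}(V_{h+1})+2\alpha+5Hu$ and $4\alpha u\le\alpha+4Hu^2$.

Claim (ii) is automatic in option 2. In option 1, the first $\lfloor\eta\iota\rfloor+1$ feedback draws at $(h,s,a)$ all miss a given $a\in E_h(s)$ with probability at most $e^{-\iota}$. Claim (iii) follows from Lemma A.3. After union bounds, each of (ii) and (iii) fails with probability at most $\delta/20$. ∎

**Lemma B.4 (Performance decomposition).** On the event of Lemma B.3, $\widehat{\mathscr R}^{\mathsf{pess}}$ is monotone on $\Theta_B$. Moreover, fix the data, a policy $\pi$ and a set $F$ of trajectories, and put
$$
Q=\mathbb E_\pi\Big[\mathbf 1_F\sum_h\frac1{N_h(s_h,a_h)\vee1}\Big].
$$
Then
$$
D_{\Theta_B}^\pi(\mathscr R^\star,\widehat{\mathscr R}^{\mathsf{pess}})\le\frac\epsilon2+4\sqrt{20BH^2\beta Q}+(56H\beta+2B\eta\iota)Q+2BH\,\mathbb P_\pi(F^c).
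$$

*Proof.* Let $\theta\in\Theta_B$, $\hat r=\widehat{\mathscr R}^{\mathsf{pess}}(\theta)$ and $n=N_h(s,a)\vee1$. On resolved triples, (i) and (ii) give $0\le r^\theta-\hat r\le\min\{2B,2b^\theta\}$. On the other triples, $0\le r^\theta-\hat r\le2B$ and $n\le1+\eta\iota$. Since $2B\le8H\beta$, in both cases
$$
0\le r^\theta-\hat r\le\min\Big\{2B,\ 4\sqrt{\beta\,\mathbb V_hV_{h+1}/n}+\frac{56H\beta+2B\eta\iota}{n}+8\alpha\Big\}.
$$
By (3), the error is the expected sum of $r^\theta-\hat r$ along a trajectory of $\pi$. Use the first entry of the minimum on $F^c$ and the second on $F$. The square-root terms are bounded by Cauchy–Schwarz and the last claim of Lemma B.1. Finally, $8\alpha H=\epsilon/2$. ∎

### B.2 Proof of Theorem 1

Apply Lemma B.4 with $\pi=\pi^{\mathsf{eval}}$ and with $F$ the set of all trajectories. By Lemma B.3(iii), $Q\le8\iota HSC^\star/K$. The error is thus at most $\epsilon$ once $K$ exceeds a constant multiple of
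$$
\frac{BH^3SC^\star\beta\iota}{\epsilon^2}+\frac{H^2SC^\star\beta\iota}{\epsilon}+\frac{BHSC^\star\eta\iota^2}{\epsilon}.
$$
The middle term is at most the first because $\epsilon\le BH$. ∎

### B.3 Proof of Theorem 2

Write $\pi=\pi^{\mathsf{eval}}$. We use only parts (ii) and (iii) of Lemma B.3.

**Step 1: Unresolved triples.** By (iii),
$$
\sum_{\text{unresolved}}d_h^\pi(s,a)\le(1+\eta\iota)\sum_{h,s,a}\frac{d_h^\pi(s,a)}{N_h(s,a)\vee1}\le\frac{8\iota(1+\eta\iota)HSC^\star}{K}.\tag{6}
$$
The error on each such triple is at most $B$. Under the stated condition on $K$, these triples contribute at most $\epsilon/2$.

By (ii), the remaining error is
$$
e_h^V(s,a)=\mathbf 1\{(h,s,a)\text{ is resolved}\}\,(\widehat P_h-P_h)V_{h+1}(s,a).
$$
It therefore suffices to prove
$$
\sup_{V\in\mathcal V_B}\rho^\pi(e^V,0)\le\epsilon/2.\tag{7}
$$

**Step 2: A martingale representation.** For $t\in[H]$ and $\xi\in\{\pm1\}^{S}$, define the deterministic signed weights
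$$
\mu_h(s,a)=\mathbf 1\{h\ge t\}\,\mathbb E_\pi\big[\xi(s_t)\mathbf 1\{s_h=s,a_h=a\}\big].
$$
Then $|\mu_h|\le d_h^\pi$, and the Markov property gives
$$
\rho^\pi(e^V,0)=\max_{t,\xi}\sum_{h,s,a}\mu_h(s,a)\,e_h^V(s,a).\tag{8}
$$

Fix $t$, $\xi$ and a block $I$ from the definition of $C_B$. Put $\kappa_I=8\iota C_I/K$. For $h\in I$, let $\omega_h(s,a)=\mu_h(s,a)/N_h(s,a)$ if the triple is resolved and $d_h^\pi(s,a)\le\kappa_IN_h(s,a)$. Otherwise let $\omega_h(s,a)=0$. Define the linear functional
$$
Z_I(W)=\sum_{h\in I}\sum_{k=1}^K\omega_h(s_h^k,a_h^k)\big(W_{h+1}(s_{h+1}^k)-P_hW_{h+1}(s_h^k,a_h^k)\big).
$$
Under (iii), the sum in (8) equals $\sum_IZ_I(V)$.

Reveal the data one step at a time across all episodes. Once all pairs $(s_h^k,a_h^k)$ at step $h$ are known, so is $\omega_h$. Next reveal $s_{h+1}^1,\dots,s_{h+1}^K$ in turn, and then the actions at step $h+1$. In this order, for a fixed $W$, the summands of $Z_I(W)$ are martingale differences. They are bounded by $2\kappa_I\|W\|_I$. Their conditional variances sum to
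$$
\sum_{h\in I}\sum_{s,a}N_h\,\omega_h^2\,\mathbb V_hW_{h+1}\le\kappa_I\sum_{h\in I}\mathbb E_\pi[\mathbb V_hW_{h+1}].\tag{9}
$$
Both bounds hold surely, by the definition of $\omega$.

**Step 3: Chaining.** Let $\gamma_j=H2^{-j}$ for $0\le j\le j_*$, where $j_*=\lceil\log_2(2HK)\rceil\le2\iota$. Put $\mathcal C_0=\{0\}$, which is a $\gamma_0$-net. For $j\ge1$, let $\mathcal C_j$ be the $\gamma_j$-net of Lemma B.2. These nets do not depend on the data, and $\log|\mathcal C_j|\le21\cdot2^jS\iota$.

Consider $W=V'-V''$ with $V'\in\mathcal C_j$, $V''\in\mathcal C_{j-1}$ and $\|W\|_I\le3\gamma_j$. The increments of $Z_I(W)$ are at most $6\kappa_I\gamma_j$. By (9) and Lemma B.1, their conditional variances sum to at most $180\kappa_I\gamma_jH$.

Apply Lemma A.1 with $x_j=50\cdot2^jS\iota$. Since $\gamma_jx_j=50HS\iota$ for every $j$, we obtain
$$
Z_I(W)\lesssim H\sqrt{\kappa_IS\iota}+H\kappa_IS\iota.\tag{10}
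$$
A union bound over $I,t,\xi,j,V',V''$ has total failure probability at most
$$
H^22^S\sum_{j\ge1}\exp(-8\cdot2^jS\iota)\le\delta/2.
$$

Given $V\in\mathcal V_B$, choose $V^{(j)}\in\mathcal C_j$ within $\gamma_j$ of $V$. Then
$$
Z_I(V)=\sum_{j=1}^{j_*}Z_I\big(V^{(j)}-V^{(j-1)}\big)+Z_I\big(V-V^{(j_*)}\big).
$$
Each term of the sum obeys (10). The last term is at most $2\gamma_{j_*}|I|\le|I|/K$, because $\sum_{s,a}|\mu_h(s,a)|\le1$.

Now sum over the blocks, of which there are at most $2B$, and apply Jensen's inequality. With $u=SC_B\iota^2/K$, this gives
$$
\sup_{V\in\mathcal V_B}\rho^\pi(e^V,0)\lesssim BH\iota(\sqrt u+u)+H/K.
$$
Since $\epsilon\le BH$, inequality (7) holds once $K$ exceeds a constant multiple of $B^2H^2SC_B\iota^4/\epsilon^2$. ∎

### B.4 Proof of Corollary 3

Work on the event from the preceding proof. Here $\eta\le1$ and $C^\star\le C_\infty$. Let $e$ equal $\bar r^\theta-r^\theta$ on resolved triples with $a\in\widehat E_h(s)$, and $0$ elsewhere. Then $|e|\le2H$. On expert actions $e=-e^V$, so (7) gives $\rho^{\pi^{\mathsf E}}(e,0)\le\epsilon/2$.

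Along $\pi^{\mathsf E}$, the penalty applies only on unresolved triples, where it causes an error of at most $12H^2$. By (6), this contributes at most $\epsilon/2$. The shift at step $1$ contributes $\epsilon$. This proves claim 1.

For claim 2, observe that
$$
\tilde r_h^\theta(s,a)-r_h^\theta(s,a)\le e_h(s,a)-4H^2\mathbf 1\{a\notin E_h(s)\}-\epsilon\mathbf 1\{h=1\}.
$$
Let $q$ be the probability that $\pi$ ever takes a non-expert action. Couple $\pi$ with the expert until the first such action. The sum of $e$ along any trajectory has magnitude at most $2H^2$, so $V_1^\pi(s_1;e)\le\epsilon/2+4H^2q$. The other two terms contribute at most $-4H^2q-\epsilon$. This proves claim 2.

Finally, if $\hat\pi$ is $\epsilon'$-optimal for $\tilde r^\theta$, then
$$
V_1^{\hat\pi}(s_1;r^\theta)\ge V_1^{\hat\pi}(s_1;\tilde r^\theta)\ge V_1^{\pi^{\mathsf E}}(s_1;\tilde r^\theta)-\epsilon'\ge V_1^{\pi^{\mathsf E}}(s_1;r^\theta)-2\epsilon-\epsilon'.
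$$
The expert is optimal for $r^\theta$, so claim 3 follows. ∎

## Appendix C. Proofs for Section 5

The following lemma adapts the analysis of Ménard et al. (2021). Write $\zeta=\zeta^{K+1}$.

**Lemma C.1.** With probability at least $1-\delta/10$, every policy $\pi$ satisfies
$$
\mathbb E_\pi\min\Big\{1,\sum_h\zeta_h(s_h,a_h)\Big\}\le\frac{240H^2S^2A\iota^2}{K}.
$$

*Proof.* Apply Lemma A.1 with $x=2\iota$ to every transition probability $p$ and every sample size $n\le K$. With probability at least $1-\delta/20$, all the empirical frequencies satisfy $|\hat p-p|\le2\sqrt{p\iota/n}+2\iota/n$.

For $f\in[0,1]^S$, Cauchy–Schwarz then bounds $|(\widehat P-P)f|$ by $2\sqrt{S\iota Pf/n}+2S\iota/n$. By the AM–GM inequality, for all $k$, all triples and all such $f$,
$$
|(\widehat P_h^k-P_h)f|\le\frac{P_hf}{2H}+\zeta_h^k.\tag{11}
$$
This is trivial when $\zeta_h^k=1$, which covers unvisited triples.

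Fix $k$ and $\pi$, and set $W_h(s)=\mathbb E_\pi[\min\{1,\sum_{t\ge h}\zeta_t^k\}\mid s_h=s]$. With $\nu=(1-\frac1{2H})^{-1}\le2$, inequality (11) gives
$$
W_h(s)\le\max_a\min\{1,\zeta_h^k+P_hW_{h+1}\}\le\max_a\min\{1,3\zeta_h^k+\nu\widehat P_h^kW_{h+1}\}.
$$
Backward induction yields $W_h\le3\nu^{H+1-h}U_h^k\le6U_h^k$.

At the action chosen by $\pi^k$, (11) also gives $U_h^k\le2\zeta_h^k+(1+\frac1{2H})P_hU_{h+1}^k$. Hence
$$
U_1^k(s_1)\le4\,\mathbb E[X_k\mid\text{earlier episodes}],\qquad X_k=\sum_h\zeta_h^k(s_h^k,a_h^k)\in[0,H].
$$

Summing over the visits to each triple,
$$
\sum_kX_k\le HSA\cdot4HS\iota(2+\log K)\le4H^2S^2A\iota^2.
$$
Since $e^{-u}\le1-u/2$ on $[0,1]$, the exponential of $\sum_k\big(\mathbb E[X_k\mid\text{earlier episodes}]/(2H)-X_k/H\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/20$,
$$
\sum_k\mathbb E[X_k\mid\text{earlier episodes}]\le2\sum_kX_k+2H\iota\le10H^2S^2A\iota^2.
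$$
Finally, $\zeta\le\zeta^k$ for every $k$. Averaging the bounds over $k$ proves the lemma. ∎

**Proof of Theorem 5.** Let $F$ be the set of trajectories with $\sum_h\zeta_h<1$. On $F$, each $\zeta_h$ equals $4HS\iota/(N_h\vee1)$. For every $\pi$, Lemma C.1 therefore gives
$$
Q\le\frac{60HSA\iota}{K},\qquad\mathbb P_\pi(F^c)\le\frac{240H^2S^2A\iota^2}{K}.
$$
Substitute these bounds into Lemma B.4 and use $\epsilon\le BH$ as in Section B.2. ∎

## Appendix D. Lower bound in the offline setting

### D.1 Hard instance construction

Set
$$
G=\frac H{16},\qquad\ell=\Big\lceil\frac GB\Big\rceil,\qquad J=\Big\lfloor\frac H{4\ell}\Big\rfloor,\qquad\tau=\frac{8\epsilon}{JG}.
$$
Then $\ell\le\min\{H/8,5H/B\}$, so $J\ell\ge H/8$ and $J\ge B/40$. For a small enough $c$, we have $\tau\le1/2$ throughout the ranges of Theorem 4.

**Transitions.** There are $n\le S/2$ *live* states and $2d$ *sinks* $x_j^\pm$, for $j\in[d]$. The initial state is live, and any other states are unreachable. Step $1$ is followed by $J$ blocks of $2\ell$ steps each.

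At step $1$, and at the last step of each block, every state moves to a uniformly random live state. The first $w$ steps of each block are *active*. At an active step $h$, a triple $i=(h,z,a)$ with $z$ live stays at $z$ with probability $1-p$, and
$$
P_h(x_j^\pm\mid z,a)=\frac{p\,(1\pm\tau\sigma_j^i)}{2d}.
$$
Those triples with $a=a_1$ are called *arms* and have unknown vectors $\sigma^i\in\{\pm1\}^d$. The others have $\sigma^i=0$. In all remaining cases the state does not change.

We use two versions of this construction.

- The *diffuse* version has $n=\lfloor S/2\rfloor$, $w=\ell$ and $p=1/(2\ell)$.
- The *concentrated* version has $n=w=p=1$.

**Policies.** The policy $\pi^{\mathsf E}=\pi^{\mathsf{eval}}$ always plays $a_1$, so the feedback carries no information. At live states in active steps, $\pi^{\mathsf b}$ plays $a_1$ with probability $1/C_0$ and $a_2$ otherwise, where $C_0\ge1$. Elsewhere it plays $a_1$.

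The probabilities of the live states do not depend on the policy or the signs. Hence $\chi=C_0$ on arms, and $\chi\le1$ on the other live triples. At a visited sink, the ratio has the form $(1+\tau y)/(1+\tau y/C_0)$ with $|y|\le1$. This is at most $\min\{C_0,3/2\}$. Thus $C_\infty\le C_0$.

**Parameters.** For $v=(v_1,\dots,v_J)$ with each $v_b\in\{\pm1\}^d$, define $V^v$ at the $t$th step of block $b$ by
$$
V^v(x_j^\pm)=\pm v_{b,j}\,G\min\{1,(2\ell+1-t)/\ell\}.
$$
Let $V^v$ be zero everywhere else. The blocks end by step $H/2+1$, so $\Theta=\{(V^v,0)\}_v$ is contained in $\overline\Theta$. At each step there are at most $2^d$ distinct value functions.

The rewards at sinks have magnitude at most $G/\ell\le B$. At an arm $i$ in block $b$, the reward is
$$
-\lambda\langle\sigma^i,v_b\rangle/d,\qquad\lambda=pG\tau.\tag{12}
$$
All other rewards vanish. In the diffuse version, $\lambda=4\epsilon/(J\ell)\le G/\ell\le B$. In the concentrated version, $\lambda=8\epsilon/J\le B$ when $\epsilon\le B/8$. Hence $\Theta_B=\Theta$.

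**Information.** Let $\mathcal I$ be the set of arms, and compare with the instance in which their sign vectors are zero. One visit to an arm contributes a KL divergence of at most the corresponding $\chi^2$ divergence, which is $p\tau^2$.

Suppose the algorithm's output determines a small set that contains $(\sigma^i)_{i\in\mathcal I}$ with probability at least $2/3$. The chain rule and Lemma A.4 then give
$$
p\tau^2\,\overline{\mathbb E}\sum_{i\in\mathcal I}N_i\ge\frac{|\mathcal I|\,d}{200},\tag{13}
$$
where $N_i$ counts the visits to arm $i$ and $\overline{\mathbb E}$ averages over uniform signs. The next two lemmas produce such sets.

### D.2 Some lemmas

**Lemma D.1.** In the diffuse version, the output determines a small set that contains the true signs whenever the output is $\epsilon$-accurate and monotone.

*Proof.* For $v\in\{\pm1\}^d$, consider the parameter with $v_b=v$ in every block. Write the estimated reward at arm $i$ as $-\lambda u_i(v)$. Define $\bar u_i$ and $\mathcal T_i$ from $u_i$ as in Lemma A.5. Take $\mathcal T=\prod_i\mathcal T_i$ if the average of the $\bar u_i$ is at most $1/2$, and $\mathcal T=\varnothing$ otherwise.

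In the first case, Lemma A.5 and convexity bound the density of $\mathcal T$ by
$$
\exp\Big(-\frac d2\sum_i(1-\bar u_i)_+^2\Big)\le e^{-d|\mathcal I|/8}.
$$
Since $|\mathcal I|=J\ell n\ge8$, the set $\mathcal T$ is small.

Now suppose the output is accurate and monotone. Monotonicity and (12) give $\sigma^i\in\mathcal T_i$ for every $i$. The evaluation policy visits each arm with probability at least $(1-p)^\ell/n\ge1/(2n)$. All terms in (3) are nonnegative, so for every $v$,
$$
\frac\lambda{2n}\sum_i\Big(u_i(v)-\frac{\langle\sigma^i,v\rangle}d\Big)\le\epsilon.
$$
Averaging over $v$ removes the inner products. The average of the $\bar u_i$ is therefore at most $2\epsilon/(\lambda J\ell)=1/2$. Hence $\sigma\in\mathcal T$. ∎

Without monotonicity, an estimator could try to offset its errors at the arms by changing the rewards at the sinks. The next proof shows that this gains little.

**Lemma D.2.** In the concentrated version, let $\epsilon\le G/16$. For any fixed output, the set of sign vectors for which that output is $\epsilon$-accurate is small.

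*Proof.* There is one arm per block. Let $\sigma$ and $\sigma'$ both belong to the set, and let $\hat r$ be the estimated reward at the parameter $v=\sigma$. Since $\mathsf A=0$, the true reward has value function $V^v$ in every instance. We use the following notation.

- $P_b^\sigma$ is the distribution over sinks produced by the arm of block $b$.
- $y_b(x)$ is the sum of $\hat r$ from arrival at sink $x$ to the end of block $b$. It is the same in both instances.
- $Y_b^\sigma$ is the value of $\hat r$ at the start of block $b$ in instance $\sigma$, and $Y^\sigma_{J+1}$ is its value after the last block.
- $f_b(x_j^\pm)=\pm G\sigma_j^b$ is the true value on arrival at a sink.

Accuracy at the start of block $1$ gives $|Y_1^\sigma|\le\epsilon$ and $|Y_1^{\sigma'}|\le\epsilon$. Accuracy at the step after each arm gives
$$
\sum_xP_b^\sigma(x)\,\big|y_b(x)+Y_{b+1}^\sigma-f_b(x)\big|\le\epsilon.\tag{14}
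$$

We have $Y_b^\sigma=c_b+P_b^\sigma y_b+Y_{b+1}^\sigma$, where $c_b$ and $Y_{J+1}^\sigma$ are the same in both instances. The signed measure $P_b^\sigma-P_b^{\sigma'}$ annihilates constants. Since $\tau\le1/2$, it also satisfies $|P_b^\sigma(x)-P_b^{\sigma'}(x)|\le4\tau P_b^\sigma(x)$. Using (14),
$$
\begin{aligned}
2\epsilon\ge Y_1^\sigma-Y_1^{\sigma'}&=\sum_b(P_b^\sigma-P_b^{\sigma'})y_b\\
&\ge\sum_b(P_b^\sigma-P_b^{\sigma'})f_b-4J\tau\epsilon\\
&=\frac{2G\tau}{d}\,\mathrm{Ham}(\sigma,\sigma')-4J\tau\epsilon.
\end{aligned}
$$
It follows that
$$
\frac{\mathrm{Ham}(\sigma,\sigma')}{Jd}\le\frac\epsilon{JG\tau}+\frac{2\epsilon}G\le\frac14.
$$
The set has diameter at most $Jd/4$, so it is small. ∎

### D.3 Proof of Theorem 4

Note that $\tau^{-2}\gtrsim J^2H^2/\epsilon^2$. For a small enough $c$, the condition $\epsilon\le cB$ implies $\epsilon\le\min\{B/8,G/16\}$.

**Part (a).** Use the diffuse version with $C_0=C$. The expected number of visits to arms is at most $KJ\ell/C$. Lemma D.1 and (13) give
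$$
K\ge\frac{C\ell nd}{100\tau^2}\gtrsim\frac{CSd\,(J\ell)\,JH^2}{\epsilon^2}\gtrsim\frac{BH^3SCd}{\epsilon^2}.
$$

**Parts (b) and (c).** Use the concentrated version. The expected number of visits to arms is $KJ/C_0$. Lemma D.2 and (13) give
$$
K\ge\frac{C_0d}{200\tau^2}\gtrsim\frac{C_0J^2H^2d}{\epsilon^2}.\tag{15}
$$
Taking $C_0=C$ proves (c).

For (b), take $C_0=CHS/(2J)$. The sinks contribute at most $\frac32\cdot\frac S2\cdot\frac H2$ to $\sum_{h,s,a}\chi_h(s,a)$. The other triples that are not arms contribute at most $H\le HS/8$. Hence
$$
\sum_{h,s,a}\chi_h(s,a)\le JC_0+HS/2\le CHS.
$$
So $C^\star\le C$, and (15) gives (b).

**Part (d).** Here the transitions are known. There are $n=S-1$ live states and one dead state, which is the initial state. Put $T=\lfloor H/2\rfloor$ and $q=128\epsilon/(BT)$, which is at most $1$ for a small enough $c$. At step $1$, action $a_1$ leads to a uniformly random live state with probability $q$. In every other case the state does not change.

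The evaluation policy always plays $a_1$. The behavior policy plays $a_1$ with probability $1/C$ at step $1$, and always afterwards. Hence $C_\infty\le C$.

Give a sign $\sigma_i$ to each pair $i=(h,z)$ with $z$ live and $2\le h\le T+1$. Where $\sigma_i=1$, the expert plays $a_1$ with probability $\Delta$ and $a_2$ otherwise. Everywhere else it plays $a_2$. Let $\Theta$ consist of the parameters with $V=0$, with $\mathsf A_h(z,a_1)\in\{0,B/8\}$ on these pairs, and with $\mathsf A=0$ elsewhere.

Given $\sigma$ and $\sigma'$, support $\mathsf A$ on the larger of the sets $\{i:\sigma_i>\sigma_i'\}$ and $\{i:\sigma_i<\sigma_i'\}$. This shows that the two reward mappings are at distance at least $qB\,\mathrm{Ham}(\sigma,\sigma')/(16n)$. By the triangle inequality, the signs for which a fixed output is accurate form a set of diameter at most $32n\epsilon/(qB)=nT/4$. This set is small.

Apply Lemma A.4 with the all-ones instance as the reference. Each visit to one of the pairs contributes a divergence of at most $-\log(1-\Delta)\le2\Delta$. The expected number of such visits is $KTq/C$. Thus $2\Delta KTq/C\ge nT/200$, which gives $K\gtrsim BHSC/(\Delta\epsilon)$. ∎

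## Appendix E. Lower bound in the online setting

We now give unknown sign vectors to several actions. For a fixed algorithm, we select a subset $\mathcal I$ of the arms using the numbers $\overline{\mathbb E}N_i$. The selection is therefore deterministic.

For each value of the signs outside $\mathcal I$, apply Lemma A.4 to the signs in $\mathcal I$. The reference instance sets only the latter to zero. The chain rule holds under adaptive sampling, so averaging over the outside signs gives (13) again.

### E.1 Proof of Theorem 6(a)

Use the diffuse version, and make every action an arm at every live state and active step. At each such state and step, select the action with the smallest $\overline{\mathbb E}N_i$. Then
$$
|\mathcal I|=J\ell n,\qquad\overline{\mathbb E}\sum_{i\in\mathcal I}N_i\le KJ\ell/A.
$$
Accuracy in $D_\Theta^{\mathsf{all}}$ implies accuracy under the policy that plays the selected actions. The proof of Lemma D.1 applies to this policy. The calculation for Theorem 4(a), with $A$ in place of $C$, proves the claim. ∎

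### E.2 Proof of Theorem 6(b)

Let $m_0=\lfloor\log_2S\rfloor-1$ and $n=2^{m_0}\in(S/4,S/2]$. Label the live states $0,\dots,n-1$. Redefine
$$
\ell=\max\{\lceil G/B\rceil,m_0\},\qquad J=\lfloor H/(6\ell)\rfloor,\qquad\tau=8\epsilon/(JG).
$$
Then $\ell\le H/8$, $J\ell\ge H/12$ and $J\gtrsim\min\{B,H/\log S\}$. We also have $\tau\le1/2$, since $\epsilon\le G/16$.

Modify the construction of Section D.1 in three ways.

1. Step $1$ and the last step of each block lead to live state $0$.
2. Each block begins with $m_0$ additional steps. In them, live state $z$ moves to $2z\bmod n$ under $a_1$, and to $2z+1\bmod n$ under any other action. The sinks stay in place and have values $\pm v_{b,j}G$.
3. The next $w=\ell$ steps are active. In them, $a_1$ keeps the live state unchanged, and every other action is an arm with $p=1$.

The blocks still end by step $H/2+1$. The rewards are bounded by $B$, as in the concentrated version.

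Each block has $n\ell(A-1)$ arms, and an episode visits at most one of them. In each block, select the arm with the smallest $\overline{\mathbb E}N_i$. Then
$$
|\mathcal I|=J,\qquad\overline{\mathbb E}\sum_{i\in\mathcal I}N_i\le\frac{KJ}{n\ell(A-1)}.
$$

A single deterministic policy visits all the selected arms with probability one. In each block it steers to the right state, waits until the right step, and plays the right action. Its path from the start of the block to the arm does not depend on the signs. The proof of Lemma D.2 therefore applies to this policy, with $c_b$ equal to the sum of $\hat r$ along that path. By (13),
$$
K\ge\frac{n\ell(A-1)d}{200\tau^2}\gtrsim\frac{SAd\,(J\ell)\,JH^2}{\epsilon^2}\gtrsim\min\Big\{B,\frac H{\log S}\Big\}\frac{H^3SAd}{\epsilon^2}.\qquad∎
$$
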